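# SUM RULES FOR SUBJETS AND THE EXACT RANGE OF THE COMPARISON PRINCIPLE UNDER POWER MODULI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniformly elliptic equations $F(D^2u,x)=0$ such that $|F(A,x)-F(A,y)|\le C\|x-y\|^\gamma(1+\|A\|)^p$, where $0<\gamma\le1$ and $p\ge0$. The comparison principle for viscosity solutions holds for all such equations, in all dimensions, if and only if $p\le\min\{2\gamma,\,1+\gamma/2\}$. When $p>1+\gamma/2$, uniqueness for the Dirichlet problem already fails in $\mathbb R^3$, with $F$ real analytic. When $p>2\gamma$, it fails in all large dimensions. Three variables are needed: if a continuous uniformly elliptic $F$ involves only two coordinates of $x$, comparison holds in every dimension without any modulus. The bound $2\gamma$ comes from a rate in the fuzzy sum rule for second order subjets with one $C^1$ summand, which is shown to be the best dimension-free power rate.

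## 1. Introduction

Ioffe and Penot [9] decompose a second order subjet of a sum in two ways. Their fuzzy rule holds for all lower semicontinuous functions, but it produces subjets of the summands at different points. Their exact rule produces limiting subjets at one point. It requires a qualification condition on singular subjets, which keeps the matrices from escaping to infinity.

The gap between the two rules governs uniqueness for the equation $F(D^2u,x)=0$. Let $u$ be a subsolution and $v$ a supersolution. An exact rule for $v+(-u)$ would give the comparison principle for every continuous uniformly elliptic $F$. The fuzzy rule leaves an error $F(A,x_1)-F(A,x_2)$, in which the points are close but the matrix may be large. We ask how large an error can be absorbed, measuring it by the condition

$$|F(A,x)-F(A,y)|\le C\|x-y\|^\gamma(1+\|A\|)^p,\qquad 0<\gamma\le1,\quad p\ge0. \tag{1}$$

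For $p=1$ the classical answer, due to Ishii and Lions [10], is that $\gamma>1/2$ suffices. We determine the whole range. If the dimension and the ellipticity constants are unrestricted, (1) implies comparison exactly when

$$p\le\min\{2\gamma,\ 1+\gamma/2\}.$$

The two bounds have different causes. Up to $p=1+\gamma/2$, solutions are continuously differentiable. Beyond it, a subsolution can touch a supersolution at a single point where neither has a jet. This happens in $\mathbb R^3$, for a real analytic operator. In particular, for Lipschitz dependence on $x$ the critical growth is $\|A\|^{3/2}$ in every dimension $n\ge3$. No counterexample exists, in any dimension, if $F$ involves only two coordinates of $x$.

The bound $p\le2\gamma$ is a limitation of the sum rule itself. To prove it sharp we build $C^1$ functions whose Hessians blow up on a Cantor set. These examples need a high dimension. We do not determine the least dimension in which uniqueness fails when $2\gamma<p\le1+\gamma/2$.

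Section 3 contains the sum rule with its rate, and Section 4 the constructions. The main results are in Section 5. Earlier work is discussed in Section 6.

## 2. Definitions and elementary properties

Let $X=\mathbb R^n$ with inner product $(\cdot|\cdot)$. Let $L_s(X)$ be the space of symmetric matrices with the operator norm. As in [9], we write $(x^*,A)\in\partial^2_-f(x)$ if

$$f(x+s)\ge f(x)+(x^*|s)+\tfrac12(As|s)+o(\|s\|^2).$$

We then call $A$ a *subhessian* of $f$ at $x$, and $-A$ a *superhessian* of $-f$. The *limiting subjet* $\bar\partial^2f(x)$ consists of the limits of elements of $\partial_-^2f(x_j)$ with $x_j\to x$ and $f(x_j)\to f(x)$.

**Definition 2.1.** An *operator* is a continuous function $F:L_s(X)\times X\to\mathbb R$ such that, for some $0<\lambda\le\Lambda$,

$$\lambda\operatorname{tr}P\le F(A+P,x)-F(A,x)\le\Lambda\operatorname{tr}P\qquad\text{whenever }P\ge0.$$

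The class of operators satisfying (1) for some $C$ is denoted by $\mathcal F_n(\gamma,p)$.

Dividing $F$ by $\lambda$, we may take $\lambda=1$. Then $F(A,x)-F(B,x)\le\mathcal M(A-B)$, where

$$\mathcal M(A)=\max\{\operatorname{tr}(aA):\ I\le a\le\Lambda I\}.$$

The function $\mathcal M$ is sublinear and Lipschitz with constant $n\Lambda$, and

$$\mathcal M(A)\ge\Lambda\lambda_{\max}(A)-n\|A\|. \tag{2}$$

**Definition 2.2.** For a real upper semicontinuous $u$, we write $F[u]\ge c$ if $F(A,x)\ge c$ for every superhessian $A$ of $u$ at every $x$. For a real lower semicontinuous (l.s.c.) $v$, we define $F[v]\le c$ in the same way with subhessians. When $c=0$ we speak of *subsolutions* and *supersolutions*. A *solution* is both.

We say that *comparison holds* for $F$ if, on every bounded open set $\Omega$, a subsolution $u$ and a supersolution $v$, semicontinuous on $\bar\Omega$ with $u\le v$ on $\partial\Omega$, satisfy $u\le v$ in $\Omega$.

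We use the following known facts.

- **(F1)** For every operator, ball $B$ and $g\in C(\partial B)$, there is a solution in $C(\bar B)$ with boundary values $g$ [6, Theorem 1.1].
- **(F2)** Consider solutions for operators with common $\lambda,\Lambda$ and a common bound on $F(0,\cdot)$. Bounded families of them are locally equicontinuous. Those with given continuous boundary values on a ball are relatively compact in $C(\bar B)$. Solutions are stable under locally uniform convergence of functions and operators [3, Chapters 2 and 4].
- **(F3)** If $F$ does not depend on $x$ and $F(0)=0$, solutions satisfy an interior $C^{1,\beta}$ estimate, with $\beta\in(0,1)$ and the constant depending only on $n,\lambda,\Lambda$ [3, Corollary 5.7].
- **(F4)** Let $w\in C(\bar B)$ satisfy $w\le0$ on $\partial B$ and $\mathcal M[w]\ge-f$, with $f\ge0$ bounded and continuous. Then $\max w\le C\|f\|_{L^n(\{w=\Gamma\})}$, where $\Gamma$ is the concave envelope of $w^+$ on the doubled ball [3, Theorem 3.2].
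- **(F5)** A continuous $w$ with $\mathcal M[w]\ge-C$ has a superhessian at almost every point [3, Lemma 7.8].

**Proposition 2.3.** *For an operator $F$ the following are equivalent:*

(a) *comparison holds;*

(b) *if $u$ is a subsolution and $v$ a supersolution, then $u-v$ has no strict local maximum;*

(c) *on every ball, the Dirichlet problem with $C^\infty$ data has at most one continuous solution.*

*Proof.* Clearly (a) implies (c).

Suppose (a) fails for $u,v$. For small $\varepsilon>0$, the function $u-v+\varepsilon\|x\|^2$ has a maximum at an interior point $x_0$. Adding the affine function $\varepsilon(\|x\|^2-\|x-x_0\|^2)$ to $u$, we contradict (b).

Suppose (b) fails at $x_0$. After adding a constant to $u$, we have $u(x_0)>v(x_0)$ and $u<g<v$ on $\partial B$, for a small ball $B$ about $x_0$ and a smooth $g$. The operators

$$F^j(A,x)=\max_{y\in\bar B}\,\bigl(F(A,y)-j\|x-y\|\bigr)$$

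decrease to $F$ for $x\in\bar B$. They are Lipschitz in $x$ uniformly in $A$, so the classical comparison theorem applies to them [5, Sections 3 and 5.C]. Hence their solutions with data $g$ majorize $u$. By (F2), a subsequence converges to a solution for $F$ which majorizes $u$. Symmetrically, some solution with data $g$ minorizes $v$. These two solutions differ at $x_0$, so (c) fails. $\square$

## 3. A "fuzzy" sum rule with a rate

The next theorem adds estimate (3) to Theorem 3.1 of [9], for two summands one of which is $C^1$. The matrix inequality behind it is due to Ishii and Lions [10].

**Theorem 3.1.** *Let $f_1$ be $C^1$ near $x$, let $f_2$ be l.s.c. near $x$ and finite at $x$, and let $(x^*,A)\in\partial_-^2(f_1+f_2)(x)$. For every $\varepsilon>0$ there are points $x_i$ and pairs $(x_i^*,A_i)\in\partial_-^2f_i(x_i)$ such that*

$$\|x_i-x\|<\varepsilon,\quad|f_i(x_i)-f_i(x)|<\varepsilon,\quad\|x_1^*+x_2^*-x^*\|<\varepsilon,\quad A_1+A_2\ge A-\varepsilon I,$$

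$$\|x_1-x_2\|\,(1+\|A_1\|)^2<\varepsilon\,(1+\|A_1+A_2\|). \tag{3}$$

*Proof.* Take $x=0$. Moving a linear function from $f_1$ to $f_2$, we may assume $\nabla f_1(0)=0$. Put

$$A'=A-\tfrac\varepsilon2I,\qquad g(z)=f_2(z)-(x^*|z)-\tfrac12(A'z|z).$$

Then $f_1+g$ has a strict local minimum at $0$. Let $(y_t,z_t)$ minimize $f_1(y)+g(z)+\|y-z\|^2/2t$ over the product of two small closed balls about $0$. As $t\downarrow0$, we have $y_t,z_t\to0$ and $g(z_t)\to g(0)$. Moreover

$$q:=(z_t-y_t)/t=\nabla f_1(y_t)\to0.$$

The theorem on sums [5, Theorem 3.2] gives $(q,A_1)\in\bar\partial^2f_1(y_t)$ and $(-q,B)\in\bar\partial^2g(z_t)$ such that $A_1\le3I/t$ and

$$(A_1a|a)+(Bb|b)\ge-3\|a-b\|^2/t\qquad\text{for all }a,b.$$

In particular $S=A_1+B\ge0$. Let $b$ be a unit eigenvector of $A_1$ whose eigenvalue $\theta$ has $|\theta|=\|A_1\|$. Take $a=(1-s)b$ with $s=t\theta/6$. We obtain

$$\|S\|\ge2s\theta-6s^2/t=t\|A_1\|^2/6.$$

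Consequently $\|y_t-z_t\|(1+\|A_1\|)^2\le\|q\|(2t+12\|S\|)$.

Put $A_2=B+A'$. For small $t$, all the required inequalities hold strictly for the resulting limiting subjets of $f_1$ and $f_2$. It remains to approximate these by subjets at nearby points. $\square$

**Corollary 3.2.** *Let $F\in\mathcal F_n(\gamma,2\gamma)$. Let $u$ be a subsolution and $v$ a supersolution, one of them of class $C^1$. Then $u-v$ has no strict local maximum.*

*Proof.* Replacing $F$ by $-F(-A,x)$ if necessary, assume $v\in C^1$. Suppose $u-v$ has a strict local maximum. Then $v-u-\eta\|x\|^2$ has a local minimum for some $\eta>0$, and $2\eta I$ is a subhessian of $v-u$ there.

Apply Theorem 3.1 with $f_1=v$, $f_2=-u$ and $\varepsilon<\eta$. Then $S=A_1+A_2\ge\eta I$ and $F(A_1,x_1)\le0\le F(-A_2,x_2)$. Hence

$$\|S\|\le F(A_1,x_2)-F(-A_2,x_2)\le F(A_1,x_2)-F(A_1,x_1)\le C\varepsilon^\gamma(1+\|S\|).$$

Since $\|S\|\ge\eta$, this is impossible for small $\varepsilon$. $\square$

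The required differentiability comes from the perturbation method of Caffarelli [2].

**Proposition 3.3.** *If $F\in\mathcal F_n(\gamma,1+\gamma/2)$, every solution is of class $C^1$.*

*Proof.* Let $\alpha=\beta/2$, with $\beta$ from (F3). There are $\rho,\delta\in(0,1)$ with the following property. Let $G$ have the ellipticity constants of $F$ and satisfy

$$|G(0,0)|\le\delta,\qquad|G(A,x)-G(A,0)|\le\delta(1+\|A\|)^2\quad\text{for }\|x\|\le1. \tag{4}$$

Then every solution for $G$ bounded by $1$ in the unit ball is within $\rho^{1+\alpha}$ of an affine function on the ball of radius $\rho$. Indeed, for $\delta=0$ and small $\rho$, (F3) gives the bound $\frac12\rho^{1+\alpha}$. The existence of $\delta>0$ then follows by contradiction from (F2).

Let $u$ be a solution for $F$ near $x_0$. Put $r_k=r_0\rho^k$, $\mu_k=\mu_0\rho^{k(1+\alpha)}$ and $h_k=\mu_k/r_k^2\ge h_0$. For any affine $\ell$, the function $(u(x_0+r_kx)-\ell(x))/\mu_k$ is a solution for

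$$G_k(A,x)=h_k^{-1}F(h_kA,x_0+r_kx).$$

If $h_0\ge1$, then $|G_k(0,0)|\le|F(0,x_0)|/h_0$, and for $\|x\|\le1$,

$$|G_k(A,x)-G_k(A,0)|\le Cr_k^\gamma h_k^{\gamma/2}(1+\|A\|)^2=C\mu_k^{\gamma/2}(1+\|A\|)^2.$$

Choose first $\mu_0$ and then $r_0$ so small that every $G_k$ satisfies (4), and that $|u-u(x_0)|\le\mu_0$ on $B(x_0,r_0)$. By induction, $u$ is within $\mu_k$ of an affine function on $B(x_0,r_k)$ for every $k$. The choices are locally uniform in $x_0$, so $u\in C^{1,\alpha}_{\rm loc}$. $\square$

## 4. Singular pairs

We first show how a pair of functions determines an operator. Two constructions of such pairs follow.

**Lemma 4.1.** *Let $U,V$ be continuous on an open set $\Omega\subset\mathbb R^n$, and locally $C^{1,1}$ outside a closed set $K$. Suppose that $U-V$ has a local maximum at $x_0$, and that at points of $K$ the function $U$ has no superhessian and $V$ has no subhessian.*

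*Suppose there are $\Lambda$, $C_0$ and a set $\Omega'$ of full measure in $\Omega\setminus K$ such that, for all $x,y\in\Omega'$, the matrices $A=D^2U(x)$ and $B=D^2V(y)$ satisfy*

$$\mathcal M(A)\ge3,\qquad\mathcal M(-B)\ge\|B\|, \tag{5}$$

$$\mathcal M(A-B)+C_0\|x-y\|^\gamma\|B\|^p\ge3. \tag{6}$$

*Then some real analytic $F\in\mathcal F_n(\gamma,p)$ satisfies $F[U]\ge1$ and $F[V]\le0$. Moreover, for every $n'\ge n$, property (c) of Proposition 2.3 fails for some real analytic operator in $\mathcal F_{n'}(\gamma,p)$.*

*Proof.* Write $B_y=D^2V(y)$ and set

$$F_0(A,x)=\min\Bigl\{\mathcal M(A),\ \inf_{y\in\Omega'}\bigl[\mathcal M(A-B_y)+C_0\|x-y\|^\gamma\|B_y\|^p\bigr]\Bigr\}.$$

By (5) and sublinearity, $\mathcal M(A-B_y)\ge\|B_y\|-\mathcal M(-A)$. So $F_0$ is finite, and the infimum may be restricted to those $y$ with

$$\|B_y\|\le\mathcal M(A)+\mathcal M(-A)\le2n\Lambda\|A\|.$$

Hence $F_0\in\mathcal F_n(\gamma,p)$. On $\Omega'$ we have $F_0(D^2V,x)\le0$ and $F_0(D^2U,x)\ge3$.

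By Jensen's lemma [5, Lemma A.3], a superhessian of $U$ at $x\notin K$ majorizes a limit of Hessians at points of $\Omega'$ tending to $x$. The symmetric statement holds for $V$. On $K$ there is nothing to check. Thus $F_0[U]\ge3$ and $F_0[V]\le0$.

To regularize, take a locally finite smooth partition of unity $(\pi_j)$ on $L_s(X)$, with compact supports and with $\sum\|\nabla\pi_j\|$ bounded. Let $F_j$ be a mollification of $F_0$ in $(A,x)$, at scale less than $1$, which is within $\delta$ of $F_0$ on $\operatorname{supp}\pi_j\times X$. Then $\tilde F=\sum\pi_jF_j$ is smooth, satisfies (1), and

$$\nabla_A\tilde F=\sum\pi_j\nabla_AF_j+\sum(F_j-F_0)\nabla\pi_j.$$

So $\tilde F$ is an operator for small $\delta$. By Whitney's theorem [19], there is a real analytic $F$ which is uniformly within $\delta$ of $\tilde F-1$, together with its first derivatives. For small $\delta$ it has the required properties.

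Finally, for a matrix on $\mathbb R^n\times\mathbb R^{n'-n}$ with diagonal blocks $A,A'$, consider the operator $F(A,x)+\operatorname{tr}A'$. For small $\eta>0$, the function $U(x)-\eta\|x-x_0\|^2-\eta\|x'\|^2$ is a subsolution and $V(x)$ is a supersolution. Their difference has a strict local maximum, so Proposition 2.3 applies. $\square$

The first construction is modelled on Safonov's homogeneous solutions of linear equations [16].

**Proposition 4.2.** *Let $0<\alpha<1$. There are functions $U,V$ on $\mathbb R^3$, positively homogeneous of degree $\alpha$ and smooth off the origin, such that:*

(a) *$U<V$ off the origin, $U$ takes a positive value, and $V$ takes a negative value;*

(b) *each of $D^2U$, $-D^2V$ and $D^2(U-V)$ has a positive eigenvalue at every $x\ne0$.*

*Proof.* Wherever a homogeneous function of degree $\alpha$ is negative, its second radial derivative is positive. So the work lies in the set where $U\ge0$.

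Use cylindrical coordinates $(\rho,\theta,x_3)$. On the wedge $\{\rho>0,\ |\theta|<3\pi/4\}$ put

$$G=\rho\cos(2\theta/3),\qquad\psi=G^\alpha-\kappa x_3^2G^{\alpha-2}-\eta\rho^\alpha,$$

with $\kappa>0$ and $0<\eta<1$. At a point with $\rho=1$, write $c=\cos(2\theta/3)$, $s=\sin(2\theta/3)$ and $e=\frac23s\,e_\rho+c\,e_\theta$. Then

$$(\nabla G|e)=0,\qquad(D^2G\,e|e)=\tfrac59c^3.$$

The sum of the first two terms of $\psi$ has derivative at least $\alpha c^{\alpha-1}$ with respect to $G$. Therefore

$$\alpha^{-1}(D^2\psi\,e|e)\ge\tfrac59c^{2+\alpha}-\eta\bigl(c^2-\tfrac49(1-\alpha)s^2\bigr).$$

Where the last bracket is positive, $c$ is bounded below in terms of $\alpha$. So we can fix $\eta$ such that the right side is positive throughout the wedge, whatever $\kappa$ is.

Let $D$ be the part of the unit sphere in the wedge on which $\psi\ge0$. On $D$ we have $c^\alpha\ge\eta$ and $\kappa x_3^2\le1$. So $D$ is a compact subset of the wedge. For large $\kappa$ it is as close as we wish to the arc $\{x_3=0,\ |\theta|\le3\pi/4\}$.

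Let $R(x_1,x_2,x_3)=(-x_1,x_3,x_2)$. The arc and its image under $R$ lie on great circles which meet only at $\pm e_1$. The arc omits $-e_1$ and its image omits $e_1$, so they are disjoint. Fix $\kappa$ with $D\cap RD=\emptyset$.

Take a smooth function $0\le\chi\le1$ on the sphere, equal to $1$ near $D$, whose support lies in the wedge and misses $RD$. Set $U=\chi\psi-(1-\chi)$ on the sphere, extend it homogeneously, and put $V=-U\circ R$.

On the sphere, $U<1$ everywhere, $U<0$ off $D$, and $U=-1$ on $RD$. Hence $U-V=U+U\circ R<0$. Also $U(e_1)=1-\eta>0$. This proves (a). The computation on $D$ and the opening remark prove (b). $\square$

For the second construction put

$$\iota(A)=\min\{\lambda_{\max}(A),\,-\lambda_{\min}(A)\}.$$

This function is $1$-Lipschitz, and it does not increase on passing to a principal submatrix.

**Proposition 4.3.** *Let $m\ge7$ and $n=3m^3$. There is $\varepsilon>0$ such that the following holds for every sufficiently large odd integer $L$. Put*

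$$r=\tfrac13L^{-1+2/m},\qquad h=9\varepsilon L^{1-4/m}.$$

*There are compact neighborhoods $K_0\supset K_1\supset\cdots$ of $0$, with intersection $K$, functions $u,w\in C^1(\mathbb R^n)$, and a constant $C_1$ with the properties below. Off $K$, the function $u$ is smooth and $w$ is locally $C^{1,1}$. A point of $K_k\setminus K_{k+1}$ is said to have depth $k$.*

(a) *If $x$ has depth $k\ge m$, then $h^k/C_1\le\iota(D^2u(x))\le\|D^2u(x)\|\le C_1h^k$. The ball $B(x,r^k/C_1)$ misses $K$, and $D^2u$ is Lipschitz on it with constant $C_1(h/r)^k$.*

(b) *For $x,y\in K_m\setminus K$, one has $\|D^2u(x)-D^2u(y)\|\le C_1\,\iota(D^2u(x)-D^2u(y))$.*

(c) *One has $w\le w(0)$. At almost every point of depth $k\ge m$, $5^k/4\le\lambda_{\max}(D^2w)\le\|D^2w\|\le C_15^k$.*

(d) *At points of $K$, $u$ has no subhessian and $u+w$ has no superhessian.*

The function $u$ will be a series. Its $k$th term has an indefinite Hessian on one block of coordinates. The next two terms oscillate rapidly in most directions, but slowly along that block, so they do not destroy the indefiniteness.

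*Proof.* We write $|\cdot|$ for the largest absolute value of the entries of a vector or matrix. Constants $C$ depend only on $m$. Constants $C_L,c_L>0$ may also depend on $\varepsilon$ and $L$. The number $\varepsilon$ is fixed in Step 4, in terms of $m$ alone. Then $L$ is taken large; in particular $h^m\ge L^2$, $h>5$ and $5r<1$.

*Step 1: polynomials.* Let $d=3m^2$. Split $\mathbb R^n$ into $m$ coordinate blocks $E_i$ of dimension $d$, with indices modulo $m$. Let $D_i^2$ denote the $E_i$ block of the Hessian.

For $\xi\in\mathbb R^n$, let $t_1,\dots,t_d$ be its coordinates in $E_i$, grouped into triples. For $\zeta\in\mathbb R^{mn}$ define

$$P_i(\xi,\zeta)=t_1t_2t_3+\dots+t_{d-2}t_{d-1}t_d+\sum_z z\,t_{a(z)}t_{b(z)}.$$

Here $z$ runs through the constant $1$, the $n-d$ other coordinates of $\xi$, and the coordinates of $\zeta$. The pairs $\{a(z),b(z)\}$ are distinct, and each joins two different triples. There are enough pairs, since $d(d-3)/2\ge(m^2+m)d$.

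The polynomial $P_i$ is affine in each single coordinate of $\xi$, hence harmonic in $\xi$. It is affine along each block other than $E_i$. Moreover

$$D_i^2P_i(\xi,\zeta)=J(1,\xi,\zeta),$$

where $J$ is linear, its values have zero diagonal, and $|J(s,\xi,\zeta)|=|(s,\xi,\zeta)|$. Inspection of $2\times2$ principal submatrices gives

$$\iota(J(s,\xi,\zeta))\ge|(s,\xi,\zeta)|. \tag{7}$$

*Step 2: cells and the function $u$.* Let $N_k$ be the diagonal matrix equal to $1$ on $E_{k-1}\oplus E_{k-2}$ and to $L$ on the other blocks. Put $R_0=I$ and $R_k=(3N_k)^{-1}R_{k-1}$. Let $\rho_{k,i}$ be the value of $R_k$ on $E_i$. Then

$$R_{k+m}=r^mR_k,\qquad\rho_{k,i}\le L^2\rho_{k,j},\qquad c_Lr^k\le\rho_{k,i}\le C_Lr^k.$$

The only cell of generation $0$ is $Q=[-1,1]^n$. A cell of generation $k$ has the form $c+R_kQ$, with local coordinate $\xi_k=R_k^{-1}(x-c)$. Its *core* $c+\frac13R_kQ$ is tiled by its children, which are translates of $R_{k+1}Q$. Let $K_k$ be the union of the cells of generation $k$. Since $L$ is odd, $0$ is the center of a cell of every generation.

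The position of a cell in its parent is recorded by a *digit* $\delta_k\in Q$, defined by

$$\xi_{k-1}=\tfrac13(\delta_k+N_k^{-1}\xi_k). \tag{8}$$

Distinct digits of one generation are at least $2/L$ apart in the norm $|\cdot|$. Label the cell by its last $m$ digits, $\zeta_k=(\delta_k,\dots,\delta_{k-m+1})$, where $\delta_j=0$ for $j\le0$.

Fix a smooth $0\le\chi\le1$, supported in the interior of $Q$ and equal to $1$ on $\frac12Q$. With $\mu=\varepsilon/L=hr^2$, define

$$u_k=\mu^k\chi(\xi_k)P_k(\xi_k,\zeta_k)$$

on each cell of generation $k$, and $u_k=0$ elsewhere. Let $u=\sum_{k\ge0}u_k$. For $j\le3$ we have $\|D^ju_k\|\le C_L\mu^kr^{-jk}$. Since $\mu<r$, it follows that $u\in C^1$. Near a point of depth $k$,

$$u=\sum_{j<k}\mu^jP_j(\xi_j,\zeta_j)+u_k. \tag{9}$$

Such a point is at distance at least $c_Lr^k$ from $K_{k+2}$. This gives all of (a) except the lower bound.

*Step 3: points of very different depths.* Put $H_{k,i}=\mu^k\rho_{k,i}^{-2}$ and $H_k=H_{k,k}$. Then

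$$|D_i^2u_k|\le CH_{k,i},\qquad H_{k+m}=h^mH_k\ge L^2H_k,\qquad c_Lh^k\le H_k\le C_Lh^k.$$

The ratio $H_{k,i}/H_{k-1,i}$ equals $9\varepsilon/L$ if $k\equiv i+1$ or $i+2$ modulo $m$, and equals $9\varepsilon L$ otherwise. Hence $H_{k,j}\le H_j/(\varepsilon L)$ for $k<j$.

Let $y$ have depth $j+1$, and let $x$ have depth less than $j$. By (9),

$$|D_j^2u(y)-H_jJ(1,\xi_j,\zeta_j)|\le\frac{CH_j}{\varepsilon L},\qquad|D_j^2u(x)|\le\frac{CH_j}{\varepsilon L},$$

where $\xi_j,\zeta_j$ are taken at $y$. For large $L$, (7) shows that $\iota(D^2u(y))$ and $\iota(D^2u(y)-D^2u(x))$ are both at least $H_j/2$. This completes (a), and proves (b) when the depths differ by at least $2$.

*Step 4: points of neighboring depths.* Let the depths of $x$ and $y$ belong to $\{j+1,j+2\}$. In this step, $\Delta$ denotes the value at $x$ minus the value at $y$. Put $\sigma=|(\Delta\xi_j,\Delta\zeta_j)|$.

On each cell of generation $j$ we have

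$$u_{j+1}+u_{j+2}=\mu^jG_j(\xi_j,\zeta_j).$$

The function $G_j$ is smooth on $Q\times[-1,1]^{mn}$, is affine in $\zeta$, and depends only on $j$ modulo $m$. Indeed, the labels of the descendants consist of new digits followed by components of $\zeta_j$.

The two terms of $G_j$ have amplitudes $\varepsilon/L$ and $\varepsilon^2/L^2$. Differentiation along $E_j$ costs the factors $3$ and $9$, because $N_{j+1}=N_{j+2}=1$ on $E_j$. Any other differentiation costs at most $CL$ and $CL^2$. So $D_j^2G_j$ is Lipschitz in $(\xi,\zeta)$ with constant $C\varepsilon$. Therefore

$$|\Delta D_j^2(u_{j+1}+u_{j+2})|\le C\varepsilon H_j\sigma,\qquad|\Delta D^2(u_{j+1}+u_{j+2})|\le C_LH_j\sigma. \tag{10}$$

The earlier terms give

$$\Delta D_j^2\sum_{k\le j}u_k=J(0,Y),\qquad Y=\sum_{0\le k\le j,\ k\equiv j}H_k(\Delta\xi_k,\Delta\zeta_k).$$

We claim that $|Y|\ge H_j\sigma/2$. By (8), if $k\ge m$ and $\Delta\zeta_k=0$, then $\Delta\xi_{k-m}=r^m\Delta\xi_k$. So if every $\Delta\zeta_k$ in the sum vanishes, every $\Delta\xi_k$ is a positive multiple of $\Delta\xi_j$, and the claim holds.

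Otherwise, let $l$ be the largest index in the sum with $\Delta\zeta_l\ne0$. The terms with $k\ge l$ add up to

$$Y'=(H\Delta\xi_j,\ H_l\Delta\zeta_l)\qquad\text{for some }H\ge H_j.$$

Either $l=j$ or $\Delta\zeta_j=0$, so $|Y'|\ge H_j\sigma$. The separation of digits also gives $|Y'|\ge2H_l/L$. The terms with $k<l$ contribute at most $4H_l/L^2\le|Y'|/2$. This proves the claim.

Fix $\varepsilon$ so small that (7) and (10) give

$$\iota(\Delta D^2u)\ge H_j\sigma/4.$$

The terms $u_k$ with $k\le j$ are harmonic near $x$ and $y$. Hence (10) also gives

$$|\operatorname{tr}\Delta D^2u|\le C_LH_j\sigma\le4C_L\,\iota(\Delta D^2u).$$

Every symmetric $T$ with $\iota(T)\ge0$ satisfies $\|T\|\le|\operatorname{tr}T|+n\,\iota(T)$. This completes (b).

*Step 5: the function $w$.* Let $\omega\in C^{1,1}(\mathbb R)$ be the even function which vanishes outside $[-1,1]$ and satisfies

$$\omega''=-2\ \text{ for }|s|<\tfrac13,\qquad\omega''=1\ \text{ for }\tfrac13<|s|<1.$$

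Then $0\le\omega\le\omega(0)$.

The set $K_k$ is a product $\prod_\nu K_k^\nu$, where $K_k^\nu$ is the union of the $\nu$th sides of the cells of generation $k$. On each such side $[c-\rho,c+\rho]$ put $\varphi_k^\nu(s)=\rho^2\omega((s-c)/\rho)$, and put $\varphi_k^\nu=0$ elsewhere. Let $\chi_k=\chi(\xi_k)$ on the cells of generation $k$, and $\chi_k=0$ elsewhere. Define

$$w=\sum_{k\ge m}w_k,\qquad w_k(x)=5^k\chi_{k-m}(x)\sum_\nu\varphi_k^\nu(x_\nu).$$

For $j\le2$ we have $\|D^jw_k\|\le C_L5^kr^{(2-j)k}$ almost everywhere, so $w\in C^1$. Each $w_k$ is maximal at $0$.

Let $x$ have depth $k\ge m$. Near $x$, the terms $w_j$ with $j>k+m$ vanish, which gives the upper bound in (c). In the terms with $j<k+m$, the cutoff equals $1$ near $x$. Choose $\nu$ with $x_\nu\in K_k^\nu\setminus K_{k+1}^\nu$. Then $\varphi_j^\nu=0$ near $x_\nu$ for all $j>k$. Hence, for almost every such $x$,

$$\partial_\nu^2w=5^k-2\sum_{m\le j<k}5^j+\partial_\nu^2w_{k+m},\qquad|\partial_\nu^2w_{k+m}|\le C5^kL^4r^{2m}.$$

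In the last term both derivatives fall on the cutoff. Since $L^4r^{2m}\le L^{8-2m}$, we get $\partial_\nu^2w\ge5^k/4$ for large $L$. This proves (c).

*Step 6: points of $K$.* Let $x\in K$. Let $e_a,e_b$ be the basis vectors of $E_k$ attached to the constant $1$ in $P_k$, and put $s=\rho_{k,k}(e_a\pm e_b)/6$. The points $x+s$ and $x-s$ lie in the same cell of generation $k$ as $x$, with $\xi_k\in\frac12Q$.

Consider the second difference $f(x+s)+f(x-s)-2f(x)$.

- For $u_k$ it equals $\pm\mu^k/18$.
- For each earlier $u_j$ it is zero or has the same sign.
- For $\sum_{j>k}u_j$ it is at most $C\mu^{k+1}$ in absolute value.
- For $w$ it is at most $C_L5^kr^{2k}$ in absolute value. Here we use the Hessian bounds for $w_j$ with $j\le k$, and the uniform bounds for $j>k$.

Now $\mu$ is small, $\mu^k=h^kr^{2k}$ with $h>5$, and $\|s\|\le C_Lr^k$. So the second differences of $u$ and of $u+w$, divided by $\|s\|^2$, tend to $\pm\infty$ as $k\to\infty$. This proves (d). $\square$

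## 5. The main results

**Theorem 5.1.** *Let $0<\gamma\le1$ and $p\ge0$.*

(a) *If $p\le\min\{2\gamma,1+\gamma/2\}$, comparison holds for every $F\in\mathcal F_n(\gamma,p)$ and every $n$.*

(b) *If $p>1+\gamma/2$, then for every $n\ge3$ there is a real analytic $F\in\mathcal F_n(\gamma,p)$ for which the Dirichlet problem on some ball, with $C^\infty$ data, has two distinct continuous solutions.*

(c) *If $p>2\gamma$, the conclusion of (b) holds for all sufficiently large $n$.*

Since $1+\gamma/2\le2\gamma$ when $\gamma\ge2/3$, parts (a) and (b) give the following.

**Corollary 5.2.** *Fix $n\ge3$ and $2/3\le\gamma\le1$. Comparison holds throughout $\mathcal F_n(\gamma,p)$ if and only if $p\le1+\gamma/2$.*

*Proof of Theorem 5.1.* (a) By Proposition 3.3, solutions are $C^1$. Suppose two solutions on a ball have the same boundary values and differ somewhere. As in the proof of Proposition 2.3, adding an affine function to one of them produces a strict local maximum of their difference. This contradicts Corollary 3.2. Now apply Proposition 2.3.

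(b) Choose $\alpha\in(0,1)$ with $(2-\alpha)(p-1)\ge\gamma$, and take $U,V$ from Proposition 4.2. We apply Lemma 4.1 in the unit ball, with $K=\{0\}$. The function $U-V$ has a maximum at $0$. Since $\alpha<1$, Proposition 4.2(a) excludes superhessians of $U$ and subhessians of $V$ at $0$.

Write $A=D^2U(x)$ and $B=D^2V(y)$. By homogeneity, compactness of the sphere and (2), condition (5) holds for large $\Lambda$. Also $\|B\|$ is comparable to $\|y\|^{\alpha-2}$. For the same reasons there is $c>0$ such that

$$\|x-y\|\le c\|y\|\quad\Longrightarrow\quad\lambda_{\max}(A-B)\ge c\|y\|^{\alpha-2}.$$

So for large $\Lambda$, these pairs satisfy $\mathcal M(A-B)\ge3$.

For the other pairs, $\mathcal M(A-B)\ge3-n\Lambda\|B\|$, whereas

$$\|x-y\|^\gamma\|B\|^p\ge c'\|y\|^{\gamma-(2-\alpha)(p-1)}\|B\|\ge c'\|B\|.$$

Thus (6) holds for large $C_0$.

(c) Choose $m\ge7$ so large that

$$(p-\gamma)(m-4)>\gamma(m-2).$$

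In Proposition 4.3 we may then take $L$ so large that

$$h>5,\qquad r^\gamma h^{p-\gamma}>5. \tag{11}$$

By (2), we can choose $\Lambda$ such that $\mathcal M(T)\ge\|T\|$ whenever $T$ is one of $\pm D^2u(x)$, $D^2u(x)-D^2u(y)$ or $D^2w(x)$. Here $x,y$ range over a subset of full measure of $K_m\setminus K$.

We apply Lemma 4.1 to $U=u+w$ and $V=u$ on $\Omega=\operatorname{int}K_{k_0}$, with $k_0$ large and $C_0=1$. Only (5) and (6) remain to be checked. The constants below do not depend on $k_0$.

Let $x$ have depth $k\ge k_0$. Then $\mathcal M(D^2U(x))\ge ch^k-C5^k\ge3$, which gives (5). For (6), write

$$A-B=T+W,\qquad T=D^2u(x)-D^2u(y),\quad W=D^2w(x).$$

If $\|T\|\ge2n\Lambda\|W\|$, then $\mathcal M(T+W)\ge\|T\|-n\Lambda\|W\|\ge3$.

If $\|T\|\le1$, then $\mathcal M(T+W)\ge\|W\|-n\Lambda\ge3$.

In the remaining case, $1<\|T\|\le C5^k$. Proposition 4.3(a) gives $\|B\|\ge ch^k$ and $\|x-y\|\ge c(r/h)^k$. By (11),

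$$\mathcal M(T+W)+\|x-y\|^\gamma\|B\|^p\ge-C5^k+c\,(r^\gamma h^{p-\gamma})^k\ge3.\qquad\square$$

The last construction also settles the rate in the sum rule.

**Corollary 5.3.** *Let $q>2$. In some dimension, Theorem 3.1 becomes false if the exponent $2$ in (3) is replaced by $q$, even when both summands are of class $C^1$.*

*Proof.* Otherwise the proof of Corollary 3.2 would apply to $C^1$ pairs and to operators in $\mathcal F_n(1,q)$. Take $U,V,F$ from the proof of Theorem 5.1(c), with $\gamma=1$ and $p=q$. For small $\eta>0$, the pair $U-\eta\|x\|^2$, $V$ gives a contradiction. $\square$

We finish by showing that Theorem 5.1(b) needs three variables, whatever the ambient dimension. Condition (1) is not assumed.

**Theorem 5.4.** *Let $n\ge2$, and let the operator $F(A,x)$ depend on $x$ only through $(x_1,x_2)$. Then comparison holds for $F$.*

*Proof.* We first recall the classical argument for $n=2$. For a trace-free matrix $T$, define $s(T,x)$ by $F(sI+T,x)=0$. The eigenvalues of $T$ are $\pm\|T\|$, so ellipticity gives

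$$|s(T,x)-s(T',x)|\le\frac{\Lambda-1}{\Lambda+1}\,\|T-T'\|.$$

Let $T\phi$ denote the trace-free part of $D^2\phi$. On a disc, the Miranda–Talenti inequality [13] says that $2\|T\phi\|_{L^2}\le\|\Delta\phi\|_{L^2}$ for $\phi\in W^{2,2}\cap W_0^{1,2}$. By the contraction principle, the equation $\Delta\phi=2s(T\phi,x)$ has a $W^{2,2}$ solution with any given smooth boundary data.

Take smooth $\phi_j\to\phi$ in $W^{2,2}$, hence uniformly. Then $f_j=F(D^2\phi_j,\cdot)\to0$ in $L^2$. Any continuous solution $u$ with the same data satisfies $\mathcal M[\pm(u-\phi_j)]\ge-|f_j|$. So $u=\phi$ by (F4), and comparison follows from Proposition 2.3.

Consequently, for continuous functions in the plane,

$$F[u]\ge-c,\quad F[v]\le c\quad\Longrightarrow\quad\mathcal M[u-v]\ge-2c. \tag{12}$$

Otherwise there would be a quadratic $\phi$ with $\mathcal M(D^2\phi)<-2c$ such that $u-\phi-v$ has a strict local maximum. Since $F[u-\phi]\ge c$, this contradicts comparison for $F-c$.

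Now let $n>2$ and write $x=(y,z)$ with $y\in\mathbb R^2$. Suppose that $u,v$ are continuous solutions on a ball, with the same boundary values, and that $u>v$ somewhere. Regularize in $z$ only:

$$u^t(y,z)=\max_{z'}\Bigl(u(y,z')-\frac{\|z-z'\|^2}{2t}\Bigr),\qquad v_t(y,z)=\min_{z'}\Bigl(v(y,z')+\frac{\|z-z'\|^2}{2t}\Bigr).$$

We can fix a slightly smaller ball $B$, small $t,\eta>0$ and a constant $c$ with the following properties. The functions $u^t,v_t$ are a continuous subsolution and supersolution near $\bar B$. With $\tilde u=u^t+\eta\|x\|^2$, the function $w=\tilde u-v_t-c$ is negative on $\partial B$ and positive somewhere in $B$. Note that $F[\tilde u]\ge2n\eta$.

If $T$ is a superhessian of $u^t(\cdot,z)$ at $y$, then $T\oplus t^{-1}I$ is a superhessian of $u$ at some point $(y,z')$. Thus $F(T\oplus0,y)\ge-n\Lambda/t$. The symmetric statement holds for $v_t$. By (12), each planar slice of $u^t-v_t$ satisfies $\mathcal M[\cdot]\ge-2n\Lambda/t$.

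Moreover $u^t-v_t+\|z\|^2/t$ is convex in $z$. For a matrix with diagonal blocks $A_{yy},A_{zz}$ we have $\mathcal M(A)\ge\mathcal M(A_{yy})+\operatorname{tr}A_{zz}$. It follows that $\mathcal M[w]\ge-C/t$ in $B$. By (F4), the contact set $\{w=\Gamma\}$ has positive measure.

By (F5), at almost every point of this set, $\tilde u$ is touched from above and $v_t$ from below by paraboloids. On a subset $E$ of positive measure, the paraboloids can be taken with one common opening and with the inequalities valid throughout $B$. Their envelopes are a semiconcave $\hat u\ge\tilde u$ and a semiconvex $\check v\le v_t$, with equalities on $E$.

By Alexandrov's theorem, there is a density point $x\in E$ at which $\hat u$, $\check v$ and $\Gamma$ all have second order expansions. The function $\hat u-\check v-c-\Gamma$ vanishes on $E$, so

$$D^2\hat u(x)-D^2\check v(x)=D^2\Gamma(x)\le0.$$

We now have a superhessian of $\tilde u$ and a subhessian of $v_t$ at the same point. Hence

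$$2n\eta\le F(D^2\hat u(x),x)\le F(D^2\check v(x),x)\le0,$$

a contradiction. Proposition 2.3 completes the proof. $\square$

## 6. Comparison with other works

**Sum rules.** The second order fuzzy sum rule is due to Deville and El Haddad [7] and to Ioffe and Penot [9]. It rests on the theorem on sums of [5].

Our examples show how badly the exact rule [9, Theorem 5.1] can fail without its qualification condition. Let $U,V,F$ be as in Lemma 4.1. Limiting subhessians $A_1$ of $V$ and $A_2$ of $-U$ at a common point $x$ satisfy $F(A_1,x)\le0$ and $F(-A_2,x)\ge1$. So $A_1+A_2\ge-\varepsilon I$ is impossible for small $\varepsilon$, at every $x$, although $V-U$ has a local minimum. By Proposition 4.3, this can happen with both functions of class $C^1$.

**Comparison theorems.** For $p=1$, Theorem 5.1(a) adds nothing to the work of Ishii and Lions [10] and Trudinger [18]. Trudinger, Jensen and Święch [11] and Krylov [12] reach exponents slightly below $1/2$, with a gain depending on the dimension and the ellipticity constants; see the account in [12]. Theorem 5.1(c) shows that this gain cannot be uniform. It also covers every $p>0$, provided $\gamma<p/2$, so the dependence on $x$ may be of arbitrarily low order in the Hessian.

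The planar case of Theorem 5.4 is classical. For linear equations whose coefficients are rough in two variables, see Dong and Krylov [8].

**Counterexamples.** Nadirashvili [14] and Safonov [17] proved nonuniqueness in dimensions $n\ge3$ for linear uniformly elliptic equations with discontinuous coefficients. Brustad [1] disproved comparison for the special Lagrangian potential equation with continuous phase, which is not uniformly elliptic. The operators of Theorem 5.1 are both uniformly elliptic and real analytic. We do not claim that they are positively homogeneous, or that they are Isaacs operators with bounded data.

The idea of producing an equation from a function whose Hessian differences are uniformly indefinite, as in Proposition 4.3(b), is taken from Nadirashvili and Vlăduţ [15]. Chu [4] has constructed $C^{1,1}$ solutions with large singular sets. Our argument needs unbounded Hessians, growing faster than those of the perturbation $w$.
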